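# An Accelerated Projection Method and Sharp Monotonicity Bounds for Large-Scale Sparse Unconstrained Pseudo-monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be continuous and pseudo-monotone on all of $\mathbb{R}^n$, with no identically zero component. We prove that sparsity forces $F$ to be nearly monotone: on every ball where $F$ is $L$-Lipschitz, $F+\theta LI$ is monotone. Here $\theta=\tan^2\frac{\pi}{4(m-2)}$ if the sparsity graph has two vertices at distance at least $m\ge3$. If each variable is coupled nonlinearly with at most $s<n$ variables, itself included, then $\theta=s/(n-s)$. Both constants are best possible, the second when $s$ divides $n$.

We then give a derivative-free projection method with $O(n)$ storage. It uses neither $L$ nor the graph, and it converges for every solvable continuous pseudo-monotone equation. Suppose that a solution lies within distance $D$ of the starting point, that $F$ is $L$-Lipschitz within distance $3D$ of this solution, and that the initial steplength $\gamma$ is at least $1/(12L)$. Under either sparsity condition, the method reaches residual $\epsilon$ in $O(K+\theta K^2+\log(12\gamma L))$ evaluations, where $K=LD/\epsilon\ge2$. The first two terms are $O(K)$ for half-bandwidth $b$ when $n\ge b\sqrt K$. They are also $O(K)$ under the second condition when $n\ge sK$, and there this order is optimal among deterministic methods. In contrast, under the Minty condition alone, linear-span methods need $\Omega(K^2)$ evaluations on large bidiagonal systems.

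*Mathematics subject classification:* 65H10, 47H05, 65K10, 90C60.

*Key words:* Pseudo-monotone equations, Sparsity, Hypomonotonicity, Derivative-free projection method, Acceleration, Iteration complexity.

## 1. Introduction

This paper concerns the system

$$F(x)=0,\tag{1.1}$$

where $F=(f_1,\dots,f_n)^\top:\mathbb{R}^n\to\mathbb{R}^n$ is continuous and pseudo-monotone, that is,

$$F(y)^\top(x-y)\ge0\ \Rightarrow\ F(x)^\top(x-y)\ge0,\qquad\forall\,x,y\in\mathbb{R}^n.\tag{1.2}$$

Every solution $x^*$ then satisfies the Minty condition

$$F(x)^\top(x-x^*)\ge0,\qquad\forall\,x\in\mathbb{R}^n.\tag{1.3}$$

We count the evaluations of $F$ needed to find a point with $\|F(x)\|\le\epsilon$ in the Euclidean norm. Throughout, $L$ is a Lipschitz constant, $D$ bounds the distance from the starting point to a solution, and $K:=LD/\epsilon$.

Large systems of this kind are commonly solved by derivative-free versions of the hyperplane projection method of Solodov and Svaiter [16]; see [12, 18] for the pseudo-monotone case. Yin, Huang, Jian and Han [18] added inertia and relaxation to a three-term conjugate gradient projection method in order to accelerate it. They proved an $O(\epsilon^{-4})$ iteration bound under local Lipschitz continuity.

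To our knowledge, the best dimension-free bound for pseudo-monotone equations is the $O(K^2)$ bound of the extragradient method [6]. Anagnostides et al. [1] obtained a bound polynomial in $n$ and $\log(1/\epsilon)$ by an ellipsoid method. These complexity analyses use (1.2) only through (1.3).

For monotone equations, anchored and regularized extragradient methods need only $O(K)$ evaluations [3, 11, 19], and this order is optimal [14, 19]. An intermediate result concerns *$\delta$-hypomonotone* mappings, which satisfy

$$(F(x)-F(y))^\top(x-y)\ge-\delta\|x-y\|^2.\tag{1.4}$$

Under (1.3) and (1.4), with $L$ and $\delta$ known, Liu, Rafique, Lin and Yang [13] obtained a bound of order $L\delta/\epsilon^2$, up to logarithms and the dependence on $D$. For a general pseudo-monotone mapping, however, $\delta$ can be as large as $L$.

Our starting point is a feature of the experiments in [18]. Each of the eight benchmark problems there has a diagonal or tridiagonal nonlinear part, and none is pseudo-monotone without being monotone (see Section 6.1). This suggests two questions. How far from monotone can a large sparse pseudo-monotone system be? Can such a system be solved at the accelerated rate?

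Two special cases of the first question are classical. An affine pseudo-monotone mapping on the whole space is monotone [10]. For completely decoupled systems, Crouzeix and Hassouni [4] showed that generalized monotonicity forces all nontrivial blocks but at most one to be monotone, following the theorem of Debreu and Koopmans [7] on separable quasiconvex functions. These results do not cover coupled nonlinear systems such as tridiagonal ones.

To state our results, let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$, and let $\mathcal N_i$ consist of $i$ and its neighbors. A mapping *has pattern* $\mathcal G$ if its $i$th component depends only on the variables indexed by $\mathcal N_i$. We say that $F$ *has nonlinear pattern* $\mathcal G$ if $F(x)=Mx+G(x)$, where $G$ has pattern $\mathcal G$ and $M$ is an arbitrary, possibly dense, matrix. We use two sparsity conditions, each with its own constant $\theta$.

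**(S1)** $F$ has a pattern in which two vertices are at distance at least $m\ge3$. Put $\theta=\tan^2\frac{\pi}{4(m-2)}\le(m-2)^{-2}$.

**(S2)** $F$ has a nonlinear pattern with $|\mathcal N_i|\le s<n$ for all $i$. Put $\theta=s/(n-s)$.

We say that $F$ has *half-bandwidth* $b\ge1$ if $f_i$ depends only on the variables with indices $j$ such that $|i-j|\le b$. Assuming that no $f_i$ vanishes identically, our contributions are as follows.

- Without any Lipschitz assumption, $F$ is monotone in the variables outside any one set $\mathcal N_i$ (Theorem 4.1). Under (S1) or (S2), it is $\theta L$-hypomonotone on every ball where it is $L$-Lipschitz (Theorem 4.2).
- We prove a converse that determines, up to closure, the possible Jacobians for every pattern (Theorem 4.3). It shows that both values of $\theta$ are exact, the second when $s$ divides $n$.
- We give a projection method with $O(n)$ storage that converges on solvable problems without Lipschitz continuity. Under (S1) or (S2) and a local Lipschitz condition, it needs $O(K+\theta K^2)$ evaluations when its initial steplength is of order $1/L$. A larger initial steplength adds only a logarithm (Theorem 5.2).
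- For globally Lipschitz $F$ with $L$ and $D$ known, we obtain accelerated bounds in every dimension. They include $O(K)$ for fixed bandwidth, and $O(K\log^2K)$ with $O(n)$ storage when the pattern has a known cut vertex (Theorem 5.3).
- Pseudo-monotonicity cannot be replaced by (1.3). Under (1.3) alone, linear-span methods need $\Omega(K^2)$ evaluations on large bidiagonal systems (Proposition 6.2).

For example, a tridiagonal system with $n=10^5$, the largest size tested in [18], has $\theta<10^{-10}$. Table 1.1 compares the bounds.

**Table 1.1:** Complexity bounds for solvable equations under (local) Lipschitz continuity.

| Method | Assumption on $F$ | Bound | $O(n)$ storage |
|---|---|---|---|
| Inertial-relaxed projection [18] | pseudo-monotone | $O(\epsilon^{-4})$ | yes |
| Extragradient [6] | (1.3) | $O(K^2)$ | yes |
| Extragradient ellipsoid [1] | (1.3) | polynomial in $n$ and $\log(1/\epsilon)$ | no |
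| Inexact proximal point [13] | (1.3), (1.4) | $\tilde O(L\delta/\epsilon^2)$ | yes |
| Anchored methods [3, 11, 19] | monotone | $O(K)$ | yes |
| **Theorem 5.2** | **pseudo-monotone, (S1) or (S2)** | $O(K+\theta K^2)$ | **yes** |
| **Theorem 5.3(i)** | **pseudo-monotone, fixed bandwidth** | $O(K)$ | no |
| **Theorem 5.3(iii)** | **pseudo-monotone, cut vertex** | $O(K\log^2K)$ | **yes** |

Section 2 presents the algorithm and Section 3 proves its convergence. Section 4 contains the structure theorems, and Section 5 derives the complexity bounds. Section 6 treats benchmark problems and lower bounds, and Section 7 concludes.

## 2. Motivation and Algorithm

A hyperplane projection method finds a trial point $z_k$ and moves $x_k$ toward the hyperplane through $z_k$ with normal $F(z_k)$. Its progress is governed by the distance

$$h_k:=\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|}.\tag{2.1}$$

A step of length about $1/L$ along $-F(x_k)$ gives $h_k$ of order $\|F(z_k)\|/L$. A zero $z_k$ of

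$$H_\lambda(z):=\lambda F(z)+z-x_k$$

gives $h_k=\lambda\|F(z_k)\|$, which is much larger when $\lambda\gg1/L$.

Under (1.4), $H_\lambda$ is strongly monotone for $\lambda<1/\delta$, and Section 4 shows that this range is long for sparse systems. We therefore increase $\lambda$ gradually and track an approximate zero of $H_\lambda$ for as long as an error test succeeds. At iteration $k$, call a pair $(\lambda,z)$ with $\lambda>0$ *admissible* if

$$z\ne x_k,\qquad\|H_\lambda(z)\|\le\tfrac16\|z-x_k\|.\tag{2.2}$$

**Algorithm 2.1: Proximal continuation projection method (PCPM).**

**Step 0.** Choose $x_0\in\mathbb{R}^n$, $\gamma>0$, $\rho\in(0,2)$ and $\epsilon\ge0$. Set $\eta_{-1}:=\gamma$, $\hat\nu:=\gamma$ and $k:=0$. The method stops as soon as it evaluates $F$ at a point where $\|F\|\le\epsilon$.

**Step 1.** Compute $F(x_k)$. Let $\eta_k$ be the first number $\eta$ among $\eta_{k-1},\eta_{k-1}/2,\eta_{k-1}/4,\dots$ such that

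$$\|F(x_k-\eta F(x_k))-F(x_k)\|\le\tfrac16\|F(x_k)\|.\tag{2.3}$$

Set $\nu_k:=\min\{\hat\nu,\eta_k\}$, $\hat\nu:=\nu_k$, $(\lambda,z):=(\eta_k,\,x_k-\eta_kF(x_k))$ and $t:=0$.

**Step 2.** If $t=2^k$, go to Step 4. Otherwise compute

$$\lambda^+=\lambda+\frac{\nu_k}{128},\quad a=\frac{\nu_k}{4\lambda^+},\quad y=z-aH_{\lambda^+}(z),\quad z^+=z-aH_{\lambda^+}(y).\tag{2.4}$$

**Step 3.** If $(\lambda^+,z^+)$ is admissible, set $(\lambda,z,t):=(\lambda^+,z^+,t+1)$ and return to Step 2. Otherwise test

$$\nu_k\|F(y)-F(z)\|\le\|y-z\|,\qquad\nu_k\|F(z^+)-F(y)\|\le\|z^+-y\|,\tag{2.5}$$

and set $\hat\nu:=\nu_k/2$ if either inequality fails.

**Step 4.** Set $(\lambda_k,z_k,t_k):=(\lambda,z,t)$ and

$$x_{k+1}=x_k-\rho h_k\frac{F(z_k)}{\|F(z_k)\|}.$$

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 2.1.** (i) The test (2.2) followed by a projection comes from the hybrid projection-proximal method [17]. The update (2.4) is an extragradient step with decreasing Tikhonov regularization, as in Chen [3]. Here (2.2) also decides when to stop decreasing the regularization and move its center, so $\delta$ need not be known.

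(ii) PCPM stores a fixed number of vectors and uses $O(n)$ arithmetic operations per evaluation of $F$. We have not optimized its numerical constants.

## 3. Convergence

This section uses only the following assumption.

**Assumption 3.1.** The mapping $F$ is continuous and pseudo-monotone on $\mathbb{R}^n$, and the set $\mathcal S$ of its zeros is nonempty.

The first lemma relates an admissible pair to the depth of the corresponding cut.

**Lemma 3.1.** *Let Assumption 3.1 hold, let $x^*\in\mathcal S$, and let $(\lambda,z)$ be admissible at iteration $k$. Then $F(z)\neq0$ and*

$$\tfrac56\max\{\|z-x_k\|,\ \lambda\|F(z)\|\}\le\frac{F(z)^\top(x_k-z)}{\|F(z)\|}\le\|x_k-x^*\|.\tag{3.1}$$

*Proof.* Put $d=x_k-z$. By (2.2), $\|\lambda F(z)-d\|\le\|d\|/6$, so $0<\lambda\|F(z)\|\le7\|d\|/6$. Squaring the first of these inequalities gives

$$2\lambda F(z)^\top d\ge\lambda^2\|F(z)\|^2+\tfrac{35}{36}\|d\|^2\ge\tfrac{\sqrt{35}}{3}\lambda\|F(z)\|\|d\|.$$

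The middle term of (3.1) is therefore at least $\frac{\sqrt{35}}6\|d\|\ge\frac{\sqrt{35}}7\lambda\|F(z)\|$, and $\sqrt{35}/7>5/6$. For the upper bound, (1.3) gives $F(z)^\top(x_k-z)\le F(z)^\top(x_k-x^*)$. □

**Lemma 3.2.** *Under Assumption 3.1, each iteration of PCPM is finite, and the current pair $(\lambda,z)$ is always admissible. For every $x^*\in\mathcal S$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\rho(2-\rho)h_k^2.\tag{3.2}$$

*Proof.* If the method has not stopped, then $F(x_k)\ne0$, and (2.3) holds for small $\eta$ by continuity. Condition (2.3) says exactly that the pair formed in Step 1 is admissible. Step 3 accepts only admissible pairs, and at most $2^k$ of them.

To obtain (3.2), expand the square and use $F(z_k)^\top(x_k-x^*)\ge h_k\|F(z_k)\|$, which follows from (1.3). □

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\epsilon=0$. Then PCPM either stops at a solution, or $\{x_k\}$ and $\{z_k\}$ converge to the same solution.*

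*Proof.* Suppose that the method does not stop. By (3.2), $\{x_k\}$ is bounded and $h_k\to0$. By (3.1), $z_k-x_k\to0$ and $\lambda_k\|F(z_k)\|\to0$. We show that some cluster point of $\{x_k\}$ is a solution.

If $\inf_k\eta_k>0$, then $F(z_k)\to0$ because $\lambda_k\ge\eta_k$. In this case every cluster point is a solution.

Otherwise $\eta_k\to0$, and (2.3) fails with $\eta=2\eta_k$ for infinitely many $k$. Take a subsequence of these indices along which $x_k\to\bar x$. Passing to the limit gives $0\ge\|F(\bar x)\|/6$, so $\bar x\in\mathcal S$.

Applying (3.2) to a cluster point in $\mathcal S$ shows that the whole sequence converges to it. □

## 4. The Structure of Sparse Pseudo-monotone Mappings

In this section, subscripts on vectors denote coordinates, and $e_i$ is the $i$th coordinate vector. Solvability is not needed.

**Assumption 4.1.** The mapping $F$ is continuous and pseudo-monotone on $\mathbb{R}^n$, and no $f_i$ is identically zero.

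For a graph $\mathcal G$, put

$$V_i:=\{v\in\mathbb{R}^n: v_j=0\text{ for all }j\in\mathcal N_i\}.$$

We call $F$ *monotone along* a subspace $V$ if $(F(x+v)-F(x))^\top v\ge0$ for all $x\in\mathbb{R}^n$ and $v\in V$.

The next theorem is the basis of this section. Part (2) of its proof uses the idea of [4, 7] that one block of variables must compensate for a failure of monotonicity in another. The other parts deal with linear coupling and with slices on which $f_i$ vanishes.

**Theorem 4.1.** *Let Assumption 4.1 hold, and let $F$ have nonlinear pattern $\mathcal G$. Then $F$ is monotone along every $V_i$.*

*Proof.* Write $e=e_i$, $f=f_i$ and $V=V_i$. Let $p$ and $q$ be the orthogonal projections of $M^\top e$ and $Me$ onto $V$. The pattern implies that, for all $x\in\mathbb{R}^n$, $v\in V$ and $t\in\mathbb{R}$,

$$f(x+v)=f(x)+p^\top v,\qquad F(x+te)^\top v=F(x)^\top v+t\,q^\top v.\tag{4.1}$$

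Call $(x,v)\in\mathbb{R}^n\times V$ *bad* if

$$\alpha:=F(x)^\top v>F(x+v)^\top v=:\beta.$$

The bad pairs form an open set. By (1.2), $\alpha\ge0$ implies $\beta\ge0$, and $\beta\le0$ implies $\alpha\le0$. Hence $\alpha\beta>0$ for every bad pair.

Suppose that a bad pair exists. Replacing it by $(x+v,-v)$ if necessary, we may assume that $\alpha>\beta>0$. We derive a contradiction in five parts.

(1) *We have $q=0$.* Otherwise there is a bad pair $(x,v')$ with $q^\top v'\ne0$. By (4.1), $(x+te,v')$ is bad for every $t$, and $F(x+te)^\top v'=0$ for some $t$. This is impossible for a bad pair.

(2) *The function $\psi(t):=f(x+v+te)$ is bounded.* Put $\kappa=p^\top v$, $\omega=\alpha/\beta>1$ and $c=|\kappa|/(\omega-1)$. Given $t$ with $\psi(t)\ne0$, let

$$t'=t+\frac{\beta}{\psi(t)},\qquad Y=x+v+te,\qquad X=x+t'e.$$

By (4.1) and part (1), $F(Y)^\top(X-Y)=-\beta+\beta=0$. Hence (1.2) gives

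$$0\le F(X)^\top(X-Y)=-\alpha+\beta\,\frac{\psi(t')-\kappa}{\psi(t)}.$$

It follows that $|\psi(t')|\ge\omega|\psi(t)|-|\kappa|$, that is,

$$|\psi(t')|-c\ge\omega(|\psi(t)|-c).$$

Suppose that $|\psi(t)|>c$ at some point, and iterate the map $t\mapsto t'$ from there. The values $|\psi|$ grow at least geometrically, so the increments $\beta/\psi$ are absolutely summable. The iterates thus converge while $|\psi|\to\infty$, contrary to continuity. Therefore $|\psi|\le c$ on $\mathbb{R}$.

(3) *We have $p=0$.* Otherwise, by part (2) and (4.1), there are multiples $v^+,v^-$ of $p$ such that $f(x+v^+)\ge1$ and $f(x+v^-+te)\le-1$ for all $t$. Put $Y=x+v^+$ and $X=x+v^-+te$. As $t\to+\infty$,

$$F(Y)^\top(X-Y)=F(Y)^\top(v^--v^+)+tf(Y)\to+\infty,$$

$$F(X)^\top(X-Y)=F(x+v^-)^\top(v^--v^+)+tf(X)\to-\infty.$$

This contradicts (1.2).

Consequently $c=0$, and $f$ vanishes on the line $x+\mathbb{R}e$. The inequalities $\alpha>\beta>0$ persist under small changes of $x$. Hence $f$ vanishes on $U+\mathbb{R}e$ for some neighborhood $U$ of $x$.

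(4) *We have $F(x+te)=F(x)$ for all $t$.* Let $F(x)^\top d\ge0$, and put $X=x+te+\sigma d$ with $\sigma>0$ small. Then $f(x)=f(X)=0$, so $F(x)^\top(X-x)=\sigma F(x)^\top d\ge0$. By (1.2), $\sigma F(X)^\top d\ge0$. Dividing by $\sigma$ and letting $\sigma\to0$ gives $F(x+te)^\top d\ge0$.

This holds for every $d$ with $F(x)^\top d\ge0$, so $F(x+te)$ is a multiple of $F(x)$. Both vectors have inner product $\alpha>0$ with $v$, and hence they are equal.

(5) *Conclusion.* Choose $y$ with $f(y)\ne0$. Adding a multiple of $v$ to $y$ does not change $f(y)$. Since $\alpha>0$, we may therefore assume that $F(x)^\top(x-y)<0$. Because $f(y)\neq0$, there is a $t$ with $F(y)^\top(x+te-y)\ge0$. Then (1.2), part (4) and $f(x)=0$ give

$$0\le F(x+te)^\top(x+te-y)=F(x)^\top(x-y)<0.$$

Thus no bad pair exists. □

**Corollary 4.1.** *Let Assumption 4.1 hold, and let $F$ have pattern $\mathcal G$. If deleting a set $B$ of vertices leaves a disconnected graph, then $F$ is monotone along $\{v:v_j=0\text{ for }j\in B\}$.*

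*Proof.* Split the remaining vertices into nonempty sets $A',A''$ with no edge between them, and write $v=v'+v''$ accordingly. The pattern gives

$$(F(x+v)-F(x))^\top v=(F(x+v')-F(x))^\top v'+(F(x+v'')-F(x))^\top v''.$$

We have $v'\in V_i$ for $i\in A''$, and $v''\in V_i$ for $i\in A'$. Both terms are nonnegative by Theorem 4.1. □

We next pass from the subspaces $V_i$ to the whole space. Part (i) of the following lemma is a discrete form of the IMS localization argument for Schrödinger operators [5].

**Lemma 4.1.** *Let $L\ge0$, and let $S\preceq LI$ be a symmetric matrix that is positive semidefinite on every $V_i$.*

*(i) Suppose that $S_{jl}=0$ for $l\notin\mathcal N_j$, and that two vertices are at distance at least $m\ge3$. Then $S\succeq-L\tan^2\frac{\pi}{4(m-2)}\,I$.*

*(ii) If $|\mathcal N_i|\le s<n$ for all $i$, then $S\succeq-\frac{Ls}{n-s}I$.*

*Proof.* (i) Let $i,i'$ be the two vertices. Put $\varphi=\frac{\pi}{2(m-2)}$ and

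$$r_j=\min\{\max\{\operatorname{dist}(i,j)-1,0\},\ m-2\}.$$

Then $r_j=0$ on $\mathcal N_i$, $r_j=m-2$ on $\mathcal N_{i'}$, and $|r_j-r_l|\le1$ whenever $S_{jl}\ne0$. Define

$$A=\operatorname{diag}(\sin r_j\varphi),\qquad B=\operatorname{diag}(\cos r_j\varphi),\qquad W=\operatorname{diag}((-1)^{r_j}).$$

The ranges of $A$ and $B$ lie in $V_i$ and $V_{i'}$, respectively, so $ASA+BSB\succeq0$. The entries of this matrix are $S_{jl}\cos((r_j-r_l)\varphi)$. For $r\in\{-1,0,1\}$,

$$\cos r\varphi=\cos^2(\varphi/2)+(-1)^r\sin^2(\varphi/2).$$

Hence $\cos^2(\varphi/2)\,S+\sin^2(\varphi/2)\,WSW\succeq0$. The claim follows from $WSW\preceq LI$.

(ii) Let $u$ be a unit eigenvector of $S$ with eigenvalue $-\delta<0$. Then $S\preceq LI-(L+\delta)uu^\top$. Since

$$\sum_i\sum_{j\in\mathcal N_i}u_j^2=\sum_j|\mathcal N_j|u_j^2\le s,$$

some $i$ satisfies $\tau:=\sum_{j\in\mathcal N_i}u_j^2\le s/n$. The projection $v$ of $u$ onto $V_i$ has $\|v\|^2=u^\top v=1-\tau$. Thus

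$$0\le v^\top Sv\le L(1-\tau)-(L+\delta)(1-\tau)^2,$$

which gives $\delta\le L\tau/(1-\tau)\le Ls/(n-s)$. □

**Theorem 4.2.** *Let Assumption 4.1 and either (S1) or (S2) hold. If $F$ is $L$-Lipschitz on a convex set $\Omega$ with nonempty interior, then*

$$(F(x)-F(y))^\top(x-y)\ge-\theta L\|x-y\|^2,\qquad\forall\,x,y\in\Omega.\tag{4.2}$$

*Proof.* By Rademacher's theorem, $F$ is differentiable at almost every interior point $x$ of $\Omega$, with $\|F'(x)\|\le L$. By Theorem 4.1, the symmetric part $S$ of $F'(x)$ is positive semidefinite on every $V_i$. Under (S1), it also has the zero entries required in Lemma 4.1(i). In either case, Lemma 4.1 gives $S\succeq-\theta LI$.

Fix $w\in\mathbb{R}^n$. By Fubini's theorem, for almost every $y$ with $[y,y+w]\subset\operatorname{int}\Omega$, this bound holds at almost every point of the segment. Integration gives (4.2) for $x=y+w$. Continuity extends it to all pairs in $\Omega$. □

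Pseudo-monotonicity imposes one more condition on the Jacobian. If $F(x)^\top w=0$, then (1.2) gives $F(x+tw)^\top w\ge0$ for $t>0$, and so $w^\top F'(x)w\ge0$ (see [10]). Thus the symmetric part of $F'(x)$ is positive semidefinite on some hyperplane, as well as on every $V_i$. The next theorem shows that, up to closure, there are no further restrictions.

**Theorem 4.3.** *Let $\mathcal G$ be any graph. Let $J$ be a matrix whose symmetric part $S$ is positive definite on every $V_i$ and on a hyperplane $u^\perp$, where $\|u\|=1$. Then there is a cubic polynomial mapping $F$ satisfying Assumptions 3.1 and 4.1 such that $F'(0)=J$ and $F(x)-Jx$ has pattern $\mathcal G$.*

*Proof.* For a constant $\Gamma>0$ to be chosen, put

$$F(x)=Jx+\Gamma u+\nabla\Psi(x),\qquad\Psi(x)=\frac14\sum_ix_i^4+\frac14\sum_{\text{edges }\{j,l\}}(x_j^2+x_l^2)^2.$$

The pattern and the value of $F'(0)$ are as claimed, and no component vanishes identically. Since $F(x)^\top x>0$ on large spheres, $F$ has a zero by Brouwer's theorem.

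Let $Q_i$ be the coordinate projection associated with $\mathcal N_i$. The Hessian of $\|y\|^4/4$ is at least $\|y\|^2I$, so $\nabla^2\Psi(x)\succeq x_i^2Q_i$ for each $i$. Since $S$ is positive definite on $\ker Q_i=V_i$, there is an $R$ such that $S+R^2Q_i\succ0$ for all $i$. Thus the symmetric part of $F'(x)$ is positive definite whenever $\|x\|_\infty\ge R$.

By compactness, there is a $c>0$ such that $w^\top Sw>0$ for all unit vectors $w$ with $|u^\top w|\le c$. Choose $\Gamma$ so that $\|Jx+\nabla\Psi(x)\|\le c\Gamma$ whenever $\|x\|_\infty\le R$. At such a point, every unit vector $w\perp F(x)$ satisfies $|u^\top w|\le c$. Therefore, for every $x\in\mathbb{R}^n$,

$$w\ne0,\quad F(x)^\top w=0\quad\Rightarrow\quad w^\top F'(x)w>0.\tag{4.3}$$

For $w\ne0$, the function $t\mapsto F(y+tw)^\top w$ has a positive derivative at each of its zeros. If it is nonnegative at $t=0$, it is therefore positive for $t>0$. This proves (1.2). □

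**Corollary 4.2.** *The constant $\theta$ in Theorem 4.2 cannot be decreased in case (S1) for any $m\ge3$, even for tridiagonal mappings. It cannot be decreased in case (S2) when $s$ divides $n$.*

*Proof.* In each case we construct a symmetric matrix $S_0$ that has exactly one negative eigenvalue, equal to $-\theta\|S_0\|$, and is positive semidefinite on every $V_i$. In case (S1) it is tridiagonal. The claim then follows by applying Theorem 4.3 to $J=S_0+\sigma I$ with small $\sigma>0$, and taking a small ball about the origin for $\Omega$.

For (S2), let $\mathcal G$ be a disjoint union of $n/s$ cliques of size $s$. The matrix $S_0=I-\mathbf 1\mathbf 1^\top/(n-s)$ has norm $1$ and least eigenvalue $-s/(n-s)$. It is positive semidefinite on each $V_i$ by the Cauchy–Schwarz inequality.

For (S1), let $\mathcal G$ be the path with vertices $0,1,\dots,m$, and put $\varphi=\frac{\pi}{2(m-2)}$. Let $P$ be the transition matrix of the simple random walk on the inner path $1,\dots,m-1$. Let $T$ be its diagonally similar symmetrization, $T_{jl}=\sqrt{P_{jl}P_{lj}}$. Define the block-diagonal matrix

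$$S_0=\operatorname{diag}\big(1,\ (\cos\varphi)I-T,\ 1\big).$$

The eigenvalues of $T$ are $\cos2l\varphi$ for $l=0,\dots,m-2$. Hence $\|S_0\|=1+\cos\varphi$, and the only negative eigenvalue of $S_0$ is $\cos\varphi-1=-\theta\|S_0\|$.

After row and column $1$ are deleted, $P$ has the positive eigenvector $(\sin((j-1)\varphi))_{j=2}^{m-1}$ with eigenvalue $\cos\varphi$. This eigenvalue is therefore its spectral radius. By symmetry, $(\cos\varphi)I-T$ becomes positive semidefinite when either end of the inner path is deleted. The same holds when any inner vertex is deleted, because each remaining piece omits an end. Every $\mathcal N_i$ contains an inner vertex, so $S_0$ is positive semidefinite on every $V_i$. □

**Remark 4.1.** (i) The assumption on the components is needed. The diagonal mapping $(x_1/(1+x_1^2),0,\dots,0)^\top$ is pseudo-monotone but not monotone.

(ii) Pseudo-monotonicity on a ball is not enough. The diagonal mapping $(3-x_1,x_2,\dots,x_n)^\top$ satisfies (4.3) on the unit ball, but its Jacobian has the eigenvalue $-1$.

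## 5. Iteration-complexity Analysis

We now return to PCPM and add a local Lipschitz condition.

**Assumption 5.1.** For some $x^*\in\mathcal S$ and $D>0$ with $\|x_0-x^*\|\le D$, the mapping $F$ is $L$-Lipschitz on $\Omega:=\{x:\|x-x^*\|\le3D\}$, where $L>0$.

The first lemma concerns one extragradient step. The identity in its proof is the one behind the last-iterate analyses in [2, 8].

**Lemma 5.1.** *Let $H$ map a Euclidean space into itself, and let $0<a\le1/4$. Put $y=z-aH(z)$ and $z^+=z-aH(y)$. Suppose that*

$$a\|H(y)-H(z)\|\le\tfrac12\|y-z\|,\qquad a\|H(z^+)-H(y)\|\le\tfrac12\|z^+-y\|,\tag{5.1}$$

*and that $(H(z^+)-H(z))^\top(z^+-z)\ge\frac34\|z^+-z\|^2$. Then $\|H(z^+)\|\le(1-a/2)\|H(z)\|$.*

*Proof.* Write $g=H(z)$, $\bar g=H(y)$ and $g^+=H(z^+)$. The hypotheses give $\|g^+-\bar g\|\le\frac12\|g-\bar g\|$ and $(g-g^+)^\top\bar g\ge\frac{3a}4\|\bar g\|^2$. Hence

$$\begin{aligned}\|g\|^2-\|g^+\|^2&=2(g-g^+)^\top\bar g+\|g-\bar g\|^2-\|g^+-\bar g\|^2\\&\ge\tfrac{3a}2\|\bar g\|^2+\tfrac34\|g-\bar g\|^2\\&\ge\Big(\frac2{3a}+\frac43\Big)^{-1}\|g\|^2\ \ge\ a\|g\|^2.\end{aligned}$$

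The last line uses the Cauchy–Schwarz inequality and $a\le1/4$. Finally, $\sqrt{1-a}\le1-a/2$. □

The next lemma identifies the only ways in which the continuation can fail.

**Lemma 5.2.** *Consider one execution of (2.4), and put $r=\|z-x_k\|$.*

*(i) We have $\|y-z\|\le r/12$. If the first inequality in (2.5) holds, then also $\|z^+-z\|\le r/12$.*

*(ii) If both inequalities in (2.5) hold and*

$$4\lambda^+(F(z^+)-F(z))^\top(z^+-z)\ge-\|z^+-z\|^2,\tag{5.2}$$

*then $(\lambda^+,z^+)$ is admissible.*

*Proof.* Since $\lambda\ge\nu_k$, we have $a\le1/4$ and $\beta:=\lambda^+/\lambda-1\le1/128$. Moreover, $\beta=a(1+\beta)/32$, so $7\beta\le a/4$. The vector

$$g:=H_{\lambda^+}(z)=(1+\beta)H_\lambda(z)-\beta(z-x_k)$$

therefore satisfies

$$\|g\|\le(1+7\beta)\frac r6\le\Big(1+\frac a4\Big)\frac r6.\tag{5.3}$$

Because $a\lambda^+/\nu_k+a\le1/2$, each inequality in (2.5) implies the corresponding inequality in (5.1) for $H=H_{\lambda^+}$. We have $\|y-z\|=a\|g\|$, and the first inequality in (5.1) gives $\|z^+-z\|\le\frac{3a}2\|g\|$. By (5.3), both bounds are at most $r/12$. This proves (i).

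Under the hypotheses of (ii), Lemma 5.1 applies to $H_{\lambda^+}$. Together with (5.3), it gives

$$6\|H_{\lambda^+}(z^+)\|\le6\Big(1-\frac a4\Big)\|g\|-\frac{3a}2\|g\|\le r-\|z^+-z\|\le\|z^+-x_k\|.$$

Also $z^+\ne x_k$ by (i). □

**Theorem 5.1.** *Let Assumptions 3.1 and 5.1 hold, and let $F$ be $\delta$-hypomonotone on $\Omega$, where $\delta\ge0$. Put $\ell=\max\{12L,1/\gamma\}$. For every $\epsilon>0$, PCPM stops after at most*

$$2+\log_2(\gamma\ell)+2200\,\frac{\ell D}{\epsilon}\Big(1+\frac{\delta D}{\rho(2-\rho)\epsilon}\Big)\tag{5.4}$$

*evaluations of $F$.*

*Proof.* We first bound the steplengths. By (3.1) and (3.2), $\|x_k-x^*\|\le D$, and every admissible pair has $\|z-x_k\|\le6D/5$.

If $\eta\le1/(6L)$, then $\eta\|F(x_k)\|\le D/6$. The trial point in Step 1 then lies in $\Omega$, and (2.3) holds. Hence $\eta_k\ge1/\ell$, and at most $\log_2(\gamma\ell)$ trials are rejected in Step 1 during the whole run.

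By Lemma 5.2(i), $z$ and $y$ always lie in $\Omega$, and so does $z^+$ if the first inequality in (2.5) holds. Thus a failure of (2.5) implies $\nu_kL>1$. It follows that $\nu_k\ge1/\ell$ for all $k$.

Now consider any moment at which all evaluated residuals exceed $\epsilon$, and put $Z=\ell D/\epsilon$. By (3.1) and (3.2), the completed iterations satisfy

$$\lambda_k\le\frac{6D}{5\epsilon},\qquad\sum_k\lambda_k^2\le\frac{36D^2}{25\rho(2-\rho)\epsilon^2}.\tag{5.5}$$

Let $c_k$ be the number of evaluations in iteration $k$, excluding trials rejected in Step 1. Since $\lambda_k\ge\nu_k(1+t_k/128)$,

$$c_k\le2t_k+4\le\frac{256\lambda_k}{\nu_k}\le\frac{308D}{\epsilon\nu_k}.\tag{5.6}$$

We divide the completed iterations into three classes.

(1) *Iterations that halve $\hat\nu$ in Step 3.* From one such iteration to the next, $\nu_k$ decreases by a factor of at least two. Hence $\sum1/\nu_k\le2\ell$ over this class, and its total cost is at most $616Z$.

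(2) *Iterations with $t_k=2^k$.* Here $c_k=2t_k+2\le4t_k$. The numbers $t_k$ are distinct powers of two, and $t_k\le128\lambda_k/\nu_k\le154Z$. The total cost is at most $1232Z$.

(3) *All other iterations.* They end with an inadmissible pair for which (2.5) holds. By Lemma 5.2, $z,z^+\in\Omega$ and (5.2) fails. Hence $4\lambda^+\delta>1$, and so $5\lambda_k\delta>1$. By (5.6), $c_k\le256\ell\lambda_k\le1280\ell\delta\lambda_k^2$. By (5.5), the total cost is at most

$$1844\,Z\,\frac{\delta D}{\rho(2-\rho)\epsilon}.$$

The unfinished iteration has cost at most $1+308Z$, by the argument for (5.6) applied to its current pair. Adding these bounds, the rejected trials and one final evaluation gives (5.4). □

We can now state the main complexity result.

**Theorem 5.2 (Accelerated complexity).** *Let Assumptions 3.1, 4.1 and 5.1 hold. Let $K=LD/\epsilon\ge2$ and $\gamma\ge1/(12L)$. Under (S1) or (S2), PCPM stops after at most*

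$$\log_2(12\gamma L)+C\,(K+\theta K^2)\tag{5.7}$$

*evaluations, where $C$ depends only on $\rho$. Moreover:*

*(i) If $F$ has half-bandwidth $b$, then (5.7) holds with $16b^2/n^2$ in place of $\theta$. Its second term is $O(K)$ when $n\ge b\sqrt K$.*

*(ii) Under (S2), (5.7) holds with $2s/n$ in place of $\theta$. Its second term is $O(K)$ when $n\ge sK$.*

*Proof.* By Theorem 4.2, we may take $\delta=\theta L$ in Theorem 5.1, where now $\ell=12L$. This gives (5.7).

The choice $\delta=L$ is always valid. It proves (i) when $n\le4b$, and (ii) when $n\le2s$.

If $n>4b$, the vertices $1$ and $n$ of the band graph are at distance $m\ge(n-1)/b\ge4$. Then $m-2\ge m/2\ge n/(4b)$, so $\theta\le16b^2/n^2$. If $n>2s$, then $s/(n-s)\le2s/n$. □

The term $\theta K^2$ matters when the accuracy is very high relative to the size of the system. With global information, we obtain accelerated bounds in that range too.

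**Theorem 5.3.** *Let Assumptions 3.1 and 4.1 hold, let $F$ be $L$-Lipschitz on $\mathbb{R}^n$, and let $\|x_0-x^*\|\le D$ for some $x^*\in\mathcal S$. Suppose that $L$ and $D$ are known and that $K\ge2$. A deterministic method finds a point with $\|F(x)\|\le\epsilon$ within the following numbers of evaluations, where the implied constants are absolute:*

*(i) $O(K+(bK\log K)^{2/3})$, if $F$ has half-bandwidth $b$;*

*(ii) $O(K\sqrt{s\log K})$, under (S2);*

*(iii) $O(K\log^2K)$, with $O(n)$ storage, if $F$ has a pattern that is disconnected after the deletion of one known vertex.*

*Proof.* (i), (ii) We use the cut from [1] in the center-of-gravity method, starting from the ball of radius $2D$ about $x_0$. Let $c$ be the centroid of the current convex body. If $\|F(c)\|>\epsilon$, put $z=c-F(c)/(2L)$ and intersect the body with $\{w:F(z)^\top(w-c)\le0\}$.

Since $\|F(z)-F(c)\|\le\|F(c)\|/2$, we have

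$$\|F(z)\|\le\tfrac32\|F(c)\|,\qquad F(z)^\top(c-z)\ge\frac{\|F(c)\|^2}{4L}.$$

By (1.3), every $w$ with $\|w-x^*\|\le\epsilon/(6L)$ satisfies

$$F(z)^\top(w-c)\le\frac{\epsilon\|F(c)\|}{4L}-\frac{\|F(c)\|^2}{4L}\le0.$$

Thus this ball survives every cut. By Grünbaum's theorem [9], a cut through the centroid retains at most a fraction $1-1/e$ of the volume. The method therefore stops after $O(n\log K)$ evaluations.

Alternate its evaluations with those of PCPM, run with $\gamma=1/(12L)$ and $\rho=1$. The claims follow from Theorem 5.2 and the inequalities

$$\min\Big\{\frac{b^2K^2}{n^2},\,n\log K\Big\}\le(bK\log K)^{2/3},\qquad\min\Big\{\frac{sK^2}{n},\,n\log K\Big\}\le K\sqrt{s\log K}.$$

(iii) Translate so that $x_0=0$. Let $e$ be the coordinate vector of the given vertex, and let $P$ be the orthogonal projection onto $e^\perp$. Put

$$\lambda=5D/\epsilon,\qquad H(x)=\lambda F(x)+x,\qquad\Lambda=5K+1.$$

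Then $H$ is $\Lambda$-Lipschitz. By Corollary 4.1, $PH$ is strongly monotone with modulus $1$ on each hyperplane $\Pi_t=\{x:e^\top x=t\}$. It therefore has a unique zero $x(t)\in\Pi_t$, and

$$\|w-x(t)\|\le\|PH(w)\|,\qquad w\in\Pi_t.\tag{5.8}$$

Taking $w=x(t')+(t-t')e$ shows that $x(\cdot)$ is $(\Lambda+1)$-Lipschitz. Hence $\phi(t):=e^\top H(x(t))$ is $\Lambda(\Lambda+1)$-Lipschitz. By (1.3),

$$\phi(t)(t-e^\top x^*)=H(x(t))^\top(x(t)-x^*)\ge\|x(t)\|(\|x(t)\|-D).\tag{5.9}$$

In particular, $\phi(-2D)<0<\phi(2D)$. We apply bisection to $\phi$ on $[-2D,2D]$.

At a midpoint $t$, run the extragradient method for $PH$ on $\Pi_t$, starting at $te$ with $a=1/(2\Lambda)$. Since $\|H(te)\|\le3\Lambda D$, Lemma 5.1 yields a point $w\in\Pi_t$ with $\|PH(w)\|\le D/(4\Lambda)$ after $O(K\log K)$ evaluations. By (5.8), $\|H(w)-\phi(t)e\|\le D/4$.

If $|e^\top H(w)|>D/2$, then $e^\top H(w)$ has the sign of $\phi(t)$, and we halve the interval. In this case $|\phi(t)|>D/4$. The interval always contains a zero of $\phi$, so the Lipschitz bound allows this case only $O(\log K)$ times.

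Otherwise $|\phi(t)|\le3D/4$, and (5.9) gives $\|x(t)\|\le3D$. Then

$$\lambda\|F(w)\|\le\|H(w)\|+\|w\|\le D+4D,$$

so $\|F(w)\|\le\epsilon$. □

**Remark 5.1.** (i) Parts (i) and (ii) count evaluations only. Computing centroids is expensive.

(ii) Part (iii) covers tridiagonal and arrowhead systems with $n\ge3$. Arrowhead systems need not be close to monotone: Theorem 4.3 applies to the star with center $1$ and $J=\operatorname{diag}(-1,1,\dots,1)$. Thus Theorem 4.1 also yields acceleration for some classes in which $\delta/L$ is not small.

## 6. Examples and Lower Bounds

### 6.1. Benchmark test instances

Problems 5.1–5.4, 5.7 and 5.8 of [18] are gradients of convex functions, and hence monotone. In Problems 5.5 and 5.6, as printed there, the function $t\mapsto f_1(te_1)$ is positive at some point and negative for large $t$. These two mappings are therefore not pseudo-monotone on $\mathbb{R}^n$.

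Problems 5.1–5.4 are built from one local formula with zero boundary values. No continuous family built in this way can be pseudo-monotone at arbitrarily large sizes without being monotone at all sizes.

**Proposition 6.1.** *Let $g:\mathbb{R}^{2b+1}\to\mathbb{R}$ be continuous. Define $F^{(n)}$ on $\mathbb{R}^n$ by $f_j(x)=g(x_{j-b},\dots,x_{j+b})$, where $x_l=0$ for $l\notin\{1,\dots,n\}$. If $F^{(n')}$ is pseudo-monotone for some $n'\ge n+2b+1$, then $F^{(n)}$ is monotone.*

*Proof.* We may assume that $g\not\equiv0$. Then the component of $F^{(n')}$ with index $i=n+b+1$ is not identically zero. The proof of Theorem 4.1 for $V_i$ uses the nonvanishing of this component only, so $F^{(n')}$ is monotone along $V_i\supseteq\mathbb{R}^n\times\{0\}$. The first $n$ components of $F^{(n')}(x,0)$ are $F^{(n)}(x)$. □

### 6.2. Lower bounds

A *linear-span method* chooses each query point, and its output, in $x_0$ plus the span of the values of $F$ obtained earlier. PCPM and the method of [18] are examples.

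Part (i) below is the classical lower bound for linear equations [14], with a shift operator similar to the one in [15]. We include its proof to show that it applies to our classes.

**Proposition 6.2.** *Let $L,D>0$, and consider a method that makes $N$ evaluations and returns a point $w$. In each case below there is an $L$-Lipschitz mapping $F$ with no identically zero component, with a zero $x^*$ such that $\|x_0-x^*\|=D$, and with the stated properties.*

*(i) If the method is deterministic and $n\ge2N+2$, then $F$ is affine and monotone, and $\|F(w)\|\ge LD/(2(N+1))$. For linear-span methods, $F$ can be taken bidiagonal.*

*(ii) If it is a linear-span method and $n\ge N+1$, then $F$ is bidiagonal, its only zero $x^*$ satisfies (1.3), and $\|F(w)\|\ge LD/(8\sqrt{N+1})$.*

*Proof.* By translation and scaling, take $x_0=0$, $L=2$ and $D=\sqrt{N+1}$.

(i) For orthonormal vectors $u^1,\dots,u^{N+1}$, put

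$$F(x)=x-\sum_{j=1}^Nu^{j+1}(u^j)^\top x-u^1.$$

This mapping is monotone and $2$-Lipschitz. Its linear part is nonsingular, and its zero is $x^*=\sum_{j=1}^{N+1}u^j$.

Let $w^1,\dots,w^N$ be the queries, and let $w^{N+1}=w$. Once $w^j$ has been selected, choose $u^j$ orthogonal to $w^1,\dots,w^j$ and to $u^1,\dots,u^{j-1}$. Then $F(w^j)$ depends only on $u^1,\dots,u^j$, so the answers are consistent. Finally,

$$F(w)^\top x^*=(u^{N+1})^\top w-1=-1,$$

which gives $\|F(w)\|\ge1/\sqrt{N+1}$. For a linear-span method, the choice $u^j=e_j$ has the required orthogonality.

(ii) Let $\sigma$ and $\chi$ be the projections of $\mathbb{R}$ onto $[-1,1]$ and $[0,1]$. Put

$$f_1=\sigma(x_1-1),\qquad f_i=\chi(x_{i-1})\,\sigma(x_i-1)\quad(2\le i\le N+1),\qquad f_i=x_i\quad(i>N+1).$$

This mapping is $2$-Lipschitz, and its only zero is $x^*=e_1+\dots+e_{N+1}$. Each product $f_i(x)(x_i-x_i^*)$ is nonnegative, so (1.3) holds.

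If $x$ is supported on the first $j-1$ coordinates, then $F(x)$ is supported on the first $j$. Hence $w_{N+1}=0$. The first index $i$ with $w_i\le1/2$ is thus at most $N+1$, and it satisfies $|f_i(w)|\ge1/4$. □

**Corollary 6.1.** *Let $K\ge4$, let $L$ and $D$ be known, and consider the mappings that satisfy Assumptions 3.1, 4.1 and 5.1. The optimal worst-case number of evaluations is $\Theta(K)$ in each of the following settings:*

*(i) condition (S2) with $n\ge sK$, among deterministic methods that access $F$ only through its values;*

*(ii) half-bandwidth $b$ with $n\ge\max\{K,b\sqrt K\}$, among linear-span methods.*

*Proof.* The upper bounds follow from Theorem 5.2 with $\gamma=1/(12L)$ and $\rho=1$. Affine mappings satisfy (S2) with $s=1$. If $N+1<K/2$, then $n\ge2N+2$, and Proposition 6.2(i) gives an instance with $\|F(w)\|>\epsilon$. □

Thus, on sufficiently large tridiagonal systems, linear-span methods need $\Theta(K)$ evaluations under pseudo-monotonicity, but $\Omega(K^2)$ under the Minty condition. An analysis that uses (1.2) only through (1.3) cannot give Theorem 5.2.

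## 7. Conclusions

On the whole space, a sparse pseudo-monotone mapping with no identically zero component is monotone in all variables away from any one equation. Its remaining defect of monotonicity, relative to its local Lipschitz constant, is at most $\tan^2\frac{\pi}{4(m-2)}$ under (S1) and $s/(n-s)$ under (S2). Both constants are sharp, the second when $s$ divides $n$. As a consequence, sufficiently large solvable Lipschitz systems of these types can be solved at the accelerated rate known for monotone equations, by a derivative-free projection method with $O(n)$ storage.

The results are theoretical, and we have not tested PCPM numerically. We have not determined whether the term $\theta K^2$ is necessary for methods with $O(n)$ storage, or whether Theorem 5.3(iii) extends to separators with more than one vertex.
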